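\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newtheorem{mytheorem}{Proposition}
\newcommand{\mynewproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}\ }

\title{How often can online cake cutting be proportional?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Walsh showed that no cake cutting procedure is proportional if some agents leave before others arrive. We ask how likely a proportional outcome can be made. We suppose that $n$ agents with arbitrary additive, non-atomic valuations arrive in uniformly random order, and that at most $k$ are present at once. The procedure learns each valuation in full on arrival, may remember it, and may hand out any finite union of intervals. For large $n$ and $2\le k\le n$, the best probability that a randomized procedure can guarantee is $\Theta(\sqrt{(k+\log n)/n})$. Deterministic procedures cannot guarantee more than $k/n$. If a share of $\alpha/n$ is enough, where $0<\alpha\le1$, the exponent $1/2$ becomes $\alpha/(1+\alpha)$. We also show that the best guarantee on the expected number of agents denied a proportional share is $(1+o(1))\ln(n/k)$ as $n/k\to\infty$.
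\end{abstract}

\section{Introduction}

\begin{quote}
{\em You are in charge of the cake at a wedding. A thousand guests file past in no particular order, and there is standing room for two at the table. Each tells you what they like, takes a plate and goes. Somewhere down the line may be a guest who only wants the cherry that you are about to give away. What are your chances of giving everyone a fair share?}
\end{quote}

Walsh \cite{walsh} introduced online cake cutting and proved that success cannot be certain: the last agent may value only the first piece to be handed out. He therefore measured fairness against the cake that is left when an agent arrives. Other work keeps the original standard, but lets the procedure take cake back \cite{fink,fpv,lll}. We keep both the standard and the rule that allocations are final, and ask how much of the impossibility survives when an adversary chooses the valuations but not the order of arrival.

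If only $k$ agents can be present at once, a random order alone does little. A deterministic procedure succeeds with probability at most $k/n$ on some profile. Tossing coins alone does even less: if the adversary picks the order and $k\le n/4$, the probability is exponentially small. We show that with both kinds of randomness, for $k\ge2$ and large $n$, the best guarantee is
\[
\Theta\Bigl(\sqrt{(k+\log n)/n}\Bigr).
\]
Here success means that every agent receives at least $1/n$, with no approximation. Failure can also be confined to very few agents: a second procedure leaves only about $\ln(n/k)$ of them short in expectation, which is asymptotically optimal when $n/k$ is large. Our procedures need no bound on the densities of the valuations and no prior over them. They do need valuations to be reported truthfully and in full, they remember agents who have left, and they may cut very many intervals.

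The square root has a simple informal explanation. We hand out crumbs taken evenly from the whole cake, at a scale fine enough for every valuation seen so far. Only agents with still finer tastes are at risk. One of them is about as likely to arrive, and so refine our scale, as to lose everything. We must win such a race once for each record in a random ordering of the $m$ agents at risk, and the mean of $2^{-\#\mathrm{records}}$ is $\prod_{r\le m}(1-\frac1{2r})=\Theta(m^{-1/2})$. Seeing $k$ agents first reduces $m$ to about $n/k$. The logarithm appears because agents who disagree are cheap to satisfy together, so the adversary does not gain from using more than about $n/\log n$ unusual agents.

\section{Random arrivals}

The cake is $[0,1]$, and a {\em piece} is a finite union of intervals. A {\em valuation} is a non-atomic Borel probability measure on the cake, and a {\em profile} is a list of $n$ valuations. We use the same symbol for an agent and their valuation. A {\em uniform} agent values a piece $S$ at its length $|S|$.

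\begin{definition}[Procedure with room $k$]
Agents arrive one at a time and reveal their valuations, and nothing else. The procedure knows $n$, remembers what it has seen, and may make random choices. It gives each agent one piece, possibly empty, and that agent then departs. At most $k$ agents may be present at any time. The last agent to depart also receives any cake left over.
\end{definition}

Walsh's online cut-and-choose and mark-and-choose procedures have room 2, and his online moving knife procedure has room $k$. We have added memory and randomness to his model.

\begin{definition}[Chance of proportionality]
Let $0<\alpha\le1$. An allocation is {\em $\alpha$-proportional} if every agent values their piece at $\alpha/n$ or more. We write $P_\alpha(n,k)$ for the supremum over procedures with room $k$, of the infimum over profiles, of the probability of an $\alpha$-proportional allocation. The probability is over a uniformly random arrival order and the choices of the procedure.
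\end{definition}

Proportionality is the case $\alpha=1$. Throughout, $1\le k\le n$ and $n$ is larger than a suitable absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We put
\[
q=\frac{k+\ln n}{n},\qquad \sigma=\frac{\alpha}{1+\alpha}.
\]

\section{Limits on fairness}

Walsh's argument already limits deterministic procedures.

\begin{mytheorem}
For every deterministic procedure with room $k<n$, there is a profile on which, in random order, some agent receives value zero with probability at least $1-k/n$.
\end{mytheorem}
\mynewproof
Let $S$ be the first piece handed out when the first $k$ agents are uniform. If $|S|=0$, make all agents uniform. Otherwise take $n-1$ uniform agents and one who values only $S$. This agent receives value zero unless they are among the first $k$.
\myqed

Against a randomized procedure we use a random profile with $n-m$ uniform agents and $m$ {\em picky} agents. Choose independent uniform points $x_1,\dots,x_m\in[0,1]$. For an integer $K_r$ to be fixed below, divide the cake into $K_r$ equal intervals and let $I_r$ be the one containing $x_r$. Picky agent $r$ values only $I_r$, and does so uniformly. Consider the moment just before the first of the picky agents $1,\dots,r$ arrives. Let $G_r$ be the cake handed out by then, and $U_r$ the number of uniform agents who have arrived.

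\begin{lemma}\label{picky}
Fix a procedure with room $k$, $1\le m<n$ and $\delta>0$. Let the order be fixed or uniformly random. There are $K_1,\dots,K_m$ such that:
\begin{enumerate}
\item with probability at least $1-\delta$, every picky agent $r$ with $x_r\in G_r$ receives value zero;
\item for every $\alpha$, the allocation is $\alpha$-proportional with probability at most
\[
\delta+\E\exp\Bigl(-\frac{\alpha}{n}\sum_{r=1}^m(U_r-k)\Bigr).
\]
\end{enumerate}
\end{lemma}
\mynewproof
Choose $K_m,K_{m-1},\dots,K_1$ in turn. The piece $G_r$ is determined by the order, the coins and $I_{r+1},\dots,I_m$. It is thus independent of $x_r$, and its distribution is known before we choose $K_r$. If $b$ is its number of endpoints, then $I_r$ contains one of them with probability at most $\E\min(1,2b/K_r)$. As $b$ is always finite, this is below $\delta/m$ for large $K_r$. If $x_r\in G_r$ and $I_r$ contains no endpoint, then $I_r\subseteq G_r$. This proves the first claim.

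Let $A_r$ be the event that $|G_r|\ge\alpha(U_r-k)/n$ and $x_r\notin G_r$. At least $U_r-k$ uniform agents have their pieces inside $G_r$. So, outside the exceptional event of the first claim, $\alpha$-proportionality implies $A_1,\dots,A_m$. Condition on the order, the coins and $x_{r+1},\dots,x_m$. These determine $G_r$ and $A_{r+1},\dots,A_m$, and leave $A_r$ with probability at most $\exp(-\alpha(U_r-k)/n)$. This bound depends only on the order. Integrating out $x_1,x_2,\dots,x_m$ in turn gives the second claim.
\myqed

\begin{mytheorem}
For every procedure with room $k\le n/4$ and every $\alpha$, there are a profile and a fixed order for which the allocation is $\alpha$-proportional with probability at most $2e^{-\alpha\lfloor n/2\rfloor/4}$.
\end{mytheorem}
\mynewproof
Let $m=\lfloor n/2\rfloor$ picky agents arrive last, so that $U_r-k\ge n/4$. Apply Lemma~\ref{picky} with $\delta=e^{-\alpha m/4}$, and take a profile that does no better than average.
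\myqed

\begin{mytheorem}\label{upper}
$P_\alpha(n,k)\le Cq^{\sigma}$.
\end{mytheorem}
\mynewproof
Let $m=\lfloor1/q\rfloor$. We may assume $m\ge2$. Apply Lemma~\ref{picky} with $\delta=1/n\le q^\sigma$. Since $mk\le n$, it suffices to bound $\E\exp(-\frac\alpha n\sum_rU_r)$ by $Cq^\sigma$.

Generate the order from independent uniform arrival times in $[0,1]$. Let $\tau_r$ be the earliest time of the picky agents $1,\dots,r$. A uniform agent arriving at time $t$ contributes $s(t)=|\{r:\tau_r>t\}|$ to $\sum_rU_r$. Now $e^{-y}\le1-(1-m/n)y$ for $0\le y\le m/n$, and $\int_0^1s(t)\,dt=\sum_r\tau_r$. Given the times of the picky agents, our expectation is therefore
\[
\Bigl(\int_0^1e^{-\alpha s(t)/n}dt\Bigr)^{n-m}\le e^{-\lambda(\tau_1+\dots+\tau_m)},\qquad\lambda=\alpha(1-m/n)^2 .
\]
Extend $(\tau_r)$ to the running minima of an infinite uniform sequence. Put $\omega=1-1/m$ and
\[
F(x)=\sum_{j\ge0}\omega^j\,\E\prod_{r\le j}e^{-\lambda\min(x,\tau_r)},\qquad \psi(x)=\omega(1-x)e^{-\lambda x}.
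\]
Then $F(0)=m$, and conditioning on $\tau_1$ gives
\[
F(x)=1+\psi(x)F(x)+\omega\int_0^xe^{-\lambda y}F(y)\,dy .
\]
Differentiating yields $(1-\psi)F'=-\lambda\psi F$. Hence
\[
(\ln F)'=\lambda-\frac{\lambda}{1-\psi}\le\lambda-\frac{\lambda}{1/m+(1+\lambda)x},
\]
and so $F(1)\le e\,m^{1/(1+\lambda)}$. The expectations in $F(1)$ decrease with $j$, and $\sum_{j<m}\omega^j\ge m/2$. It follows that
\[
\E\, e^{-\lambda(\tau_1+\dots+\tau_m)}\le2e\,m^{-\lambda/(1+\lambda)}.
\]
Finally, $\sigma-\frac{\lambda}{1+\lambda}\le\alpha-\lambda\le 2m/n\le2/\ln n$, so the right side is at most $Cm^{-\sigma}\le Cq^\sigma$.
\myqed

\section{Sampling the cake}

Our procedures use the valuation $u$ of the first agent to arrive as a yardstick. For a signed measure $\nu$, we write $|\nu|$ for its total variation measure and $\|\nu\|=|\nu|([0,1])$. The {\em cells} of level $\ell$ are the $2^\ell$ dyadic intervals of length $2^{-\ell}$.

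\begin{definition}[Sample]
Let $R$ be a piece and $0\le f\le1$. For each cell $J$ of level $\ell$, choose $\theta_J\in[0,1)$ uniformly and independently. Put $\phi_J(x)=u(R\cap J\cap[0,x])/u(R\cap J)$, or $\phi_J=0$ if the denominator is zero. An {\em $f$-sample} of $R$ at level $\ell$ consists of the points $x\in R\cap J$, over all $J$, for which the fractional part of $\phi_J(x)+\theta_J$ is less than $f$.
\end{definition}

A sample $S$ is a piece, since each $\phi_J$ is monotone. It contains each point of $R$ with probability $f$, and different cells are independent. Thus, for every signed measure $\nu$,
\begin{equation}\label{sample}
u(S)=fu(R),\qquad\E\,\nu(S)=f\nu(R),\qquad\mathrm{Var}\,\nu(S)\le\|\nu\|\max_J|\nu|(J).
\end{equation}

\begin{example}
Let $u$ be uniform, and let $w$ value only an interval of length $10^{-6}$, uniformly. A $\frac1{100}$-sample of the cake at level 0 usually misses this interval, but swallows it whole about one time in a hundred. At level 60 the sample is very likely to be worth almost exactly $\frac1{100}$ to $w$. The expected loss is the same, but only the coarse sample is dangerous.
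\end{example}

\begin{definition}[Exposure]
Let $d_w=\|w-u\|\le2$. The {\em level} of agent $w$ is the least $\ell$ such that $|w-u|(J)\le\alpha^2n^{-15}d_w$ for every cell $J$ of level $\ell$. The {\em current level} is the highest level of any agent who has arrived. An agent is {\em exposed} while their level exceeds the current level, and {\em covered} from then on. While $w$ is exposed, $Q_w$ denotes the cake that currently remains. Afterwards it denotes the cake that remained when $w$ became covered.
\end{definition}

Levels are finite because valuations have no atoms. An agent may be covered long before arriving, and is always covered on arrival. At that point the procedure can work out $Q_w$ from its records.

For each two agents $w,w'$, fix complementary pieces $E_{ww'}$ and $E_{w'w}$ with
\[
(w-w')(E_{ww'})=(w'-w)(E_{w'w})\ge\|w-w'\|/4 .
\]
These exist because $\|w-w'\|/2$ is attained by a Borel set, which can be approximated by pieces. We call a run {\em accurate} if, for all agents $w,w'$, all $E\in\{[0,1],E_{ww'},E_{w'w}\}$ and every sample $S$ removed while $w$ is covered,
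\begin{equation}\label{accurate}
\left|\frac{(w-u)(S\cap E)}{u(S)}-\frac{(w-u)(Q_w\cap E)}{u(Q_w)}\right|\le\frac{d_w}{n^3}.
\end{equation}

\begin{lemma}\label{acc}
Suppose that cake is removed in at most $n$ steps, each taking a sample $S$ of the remaining cake at the current level. Suppose that $u(S)\ge\alpha/n$, and that $u(S)$ is decided before the sample is drawn. Then, for every arrival order, the run is accurate with probability at least $1-1/n$.
\end{lemma}
\mynewproof
Fix $w$ and $E$, and let $\nu$ be the restriction of $w-u$ to $E$. We may assume $d_w>0$. Consider an $f$-sample $S$ of $R$ taken while $w$ is covered. By (\ref{sample}) and Chebyshev's inequality, $|\nu(S)-f\nu(R)|\le\alpha d_wn^{-5}$ except with conditional probability $n^{-5}$. In that case $\nu(S)/u(S)$ is within $d_wn^{-4}$ of $\nu(R)/u(R)$. So is $\nu(R\setminus S)/u(R\setminus S)$ if a further sample is taken, since then $u(R\setminus S)\ge\alpha/n$. Adding up at most $n$ errors gives (\ref{accurate}), except with probability $n^{-4}$. There are at most $2n^2$ choices of $w$ and $E$.
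\myqed

\section{Online sample-and-share}

Agents who suffered while exposed need larger samples. To pay for these, we serve agents in pairs. Two agents who disagree can share a sample so that both get more than half, and so they need less cake. Define a positive measure $a_w$ of total mass $2d_w$, and the {\em damage} $z_w\in[0,\infty]$ to agent $w$, by
\[
a_w=|w-u|+d_wu,\qquad z_w=\frac{a_w(Q_w^c)}{w(Q_w)},
\]
where $Q_w^c=[0,1]\setminus Q_w$. Since $u(Q_w)-w(Q_w)=(w-u)(Q_w^c)\le a_w(Q_w^c)$, finite damage implies
\begin{equation}\label{damage}
w(Q_w)\ge u(Q_w)/(1+z_w).
\end{equation}
Put $\zeta_w=2z_w+d_w/n$. The {\em price} of a single agent and of a pair are
\[
p(w)=1+3\zeta_w,\qquad p(w,w')=2+3(\zeta_w+\zeta_{w'})-\|w-w'\|/8 .
\]
Every price is at least 1. To {\em serve} one or two agents of price $p$, we take a sample $S$ of the remaining cake at the current level with $u(S)=\alpha p/n$. A single agent receives $S$. A pair shares it as in Lemma~\ref{share} below, or arbitrarily if that fails. If too little cake remains, we {\em give up} and finish arbitrarily.

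For $k\ge2$, the {\em online sample-and-share} procedure is as follows.
\begin{enumerate}
\item Wait for $k$ agents, and serve the first two as a pair. The other $k-2$ stay.
\item Serve the later agents in consecutive pairs as they arrive. If one is left over, serve that agent alone.
\item Serve the $k-2$ waiting agents one at a time.
\end{enumerate}

\begin{example}
Let $u$ be uniform, and let $w$ and $w'$ value only the left and the right half of the cake, uniformly. If both are covered from the start, their price as a pair is $\frac74+\frac6n$. They save almost a quarter of a share, which can compensate a damaged agent of any taste.
\end{example}

\begin{lemma}\label{share}
In an accurate run, suppose that each agent $w$ being served has $u(Q_w)\ge\frac12$ and $z_w\le\sqrt n$. Then the sample can be shared so that each receives value at least $\alpha/n$.
\end{lemma}
\mynewproof
Let $s=u(S)$, so that the target is $s/p$. By (\ref{accurate}) and (\ref{damage}),
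\[
\frac{w(S)}{s}\ge\frac1{1+z_w}-\frac{d_w}{n^3}\ge\frac1{1+\zeta_w}.
\]
This settles the case of a single agent. For a pair, let $\nu$ be the restriction of $w-u$ to $E\in\{E_{ww'},E_{w'w}\}$. Then
\[
|\nu(Q_w)-u(Q_w)\nu(E)|=|u(Q_w^c)\nu(E)-\nu(Q_w^c)|\le a_w(Q_w^c)\le z_w .
\]
Dividing by $u(Q_w)$ and using (\ref{accurate}), we see that $(w-u)(S\cap E)/s$ is within $\zeta_w$ of $(w-u)(E)$. The same holds for $w'$. Put $S_1=S\cap E_{ww'}$, $S_2=S\cap E_{w'w}$, $\zeta=\zeta_w+\zeta_{w'}$ and $x=\|w-w'\|/4-\zeta$. We obtain
\[
(w-w')(S_1)\ge sx,\qquad(w'-w)(S_2)\ge sx,\qquad p\ge2(1+\zeta)-x/2 .
\]
If $x\le0$, cut-and-choose gives each agent at least $s/(2+2\zeta)\ge s/p$.

Suppose $x>0$. For $0\le y\le1$, any piece can be split so that $w$ gets a fraction $y$ of their value for it and $w'$ gets at least a fraction $1-y$ of theirs. Indeed, take a $y$-sample with $w$ as the yardstick, and choose an outcome that $w'$ values no more than average. Now choose $y_1,y_2\ge0$ with $y_1+y_2=\frac12$ and $y_1(w+w')(S_1)=y_2(w+w')(S_2)$. Give $w$ the fraction $\frac12+y_1$ of $S_1$ and $\frac12-y_2$ of $S_2$. Beyond half of their values for $S$, the two agents gain at least
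\[
y_1w(S_1)-y_2w(S_2)\quad\mbox{and}\quad y_2w'(S_2)-y_1w'(S_1).
\]
These two numbers are equal, and their sum is at least $sx/2$. So each agent receives at least $s(\frac1{2+2\zeta}+\frac x4)$. This is at least $s/p$, because $p(\frac1{2+2\zeta}+\frac x4)\ge1-\frac x4+\frac{px}4\ge1$.
\myqed

Write $\Delta=\sum_wd_w\le2n$ and $Z=\sum_wz_w$, with sums over all $n$ agents. Let $Y$ be the sum of $\|w-w'\|$ over the pairs formed by the arrival order. With $Z$ at its final value, the prices add up to
\begin{equation}\label{total}
n+6Z+3\Delta/n-Y/8 .
\end{equation}
The cake lasts if this is at most $n$. We must therefore keep the total damage below a small multiple of the total disagreement, however small that disagreement is.

\section{The chance of success}

\begin{mytheorem}\label{lower}
There is an absolute constant $\varepsilon>0$ such that, for $2\le k\le\varepsilon n$ and every profile, online sample-and-share in random order is $\alpha$-proportional with probability at least $cq^\sigma$.
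\end{mytheorem}
\mynewproof
We fix $\varepsilon\le10^{-4}$ in Step 4. The constants that appear up to that point do not depend on it, and $n$ is large in terms of it. If all valuations are equal, the procedure always succeeds. So assume that they are not, and hence that $\Delta>0$.

\step{Step 1: a good start.}
Let $W$ be the sum of $\|w-w'\|$ over all unordered pairs of agents. When the first $k$ agents have arrived, let $D_0$ be the sum of their $d_w$, and let $e_0$ be the number of exposed agents. Call the start {\em good} if
\[
W\ge n\Delta/4,\qquad D_0\le100\varepsilon\Delta,\qquad e_0\le n/(4k).
\]
As $u$ is a random agent, $\E\Delta=2W/n$, so the first condition holds with probability at least $\frac12$. Given $u$, we have $\E D_0\le\varepsilon\Delta$, so the second fails with probability at most $\frac1{100}$. If $e_0\ge j$, then positions $2,\dots,k$ miss the $j$ other agents of highest level. So the third fails with probability at most $(1-\frac1{4k})^{k-1}\le e^{-1/8}<0.89$. The start is thus good with probability at least $\frac1{20}$. From now on we fix a good start.

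By the triangle inequality, the pairs that meet a set $A$ of agents contribute at most $n\sum_{w\in A}d_w+|A|\Delta$ to $W$. Hence
\begin{equation}\label{spread}
|A|\le\frac n{16}\ \mbox{ and }\ \sum_{w\in A}d_w\le\frac\Delta{16}\quad\Longrightarrow\quad\sum_{\{w,w'\}\cap A=\emptyset}\|w-w'\|\ge\frac{n\Delta}8 .
\end{equation}

\step{Step 2: the state.}
Let $w^*$ be an agent of highest level among those yet to arrive. Fix an integer $0\le T\le\varepsilon n$, and condition on $w^*$ arriving in position $k+2T+1$. As $T$ varies, these events are disjoint and have total probability at least $\varepsilon$. It therefore suffices to prove the bound under this conditioning.

The first pair is served in round 0, and the next $T$ pairs in rounds $1,\dots,T$. Each of these $T$ pairs is drawn uniformly from the {\em pool} of agents, other than $w^*$, who have not yet arrived. After round $T$, agent $w^*$ arrives and everyone is covered.

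Call $w$ {\em far} if $d_w>1$. Let $v_1,\dots,v_M$ be the far agents other than $w^*$ who are exposed at the start, in order of non-increasing level. Then
\[
M\le\Delta,\qquad M\le n/(4k)\le n/8 .
\]
After round $t$ we record the total damage $Z_t$, the number $e_t$ of exposed agents, and the sum $D_t$ of $d_w$ over the agents who have arrived. We also record the largest $m_t\le M$ such that none of $v_1,\dots,v_{m_t}$ has arrived. Counting $w^*$, at most $m_t+1$ far agents are exposed when the sample of round $t$ is cut. Finally, put
\[
\Pi_t=\prod_{w\ \mathrm{far}}w(Q_w),\qquad B=\frac{\min(\Delta,\sqrt n)}{2000},\qquad H_t=\frac{Z_t}{B}+\frac{16D_t}{\Delta}.
\]
The state is {\em sound} if we have not given up and $H_t<1$.

\step{Step 3: one round.}
Suppose the state after round $t<T$ is sound, and condition on the run so far. We drop the index $t$ and use primes on $m,Z,D,H,\Pi$ for the next round. Let $R$ be the remaining cake, $N\ge n/2$ the size of the pool, $p$ the price of the next pair $\{w,w'\}$, and $S$ its sample. This is an $f$-sample with $f=\alpha p/(nu(R))$.

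The sum of $3\zeta_v$ over all agents $v$ is at most $6B+6\le\sqrt n$. The prices paid, with or without the next one, thus exceed the number of agents served by at most $\sqrt n$. At most $2\varepsilon n+2$ agents are served by round $T$. So we do not give up in the next round, and
\begin{equation}\label{left}
nu(R)\ge N-\sqrt n,\qquad u(R\setminus S)\ge3/4,\qquad f\le2p/n .
\end{equation}
Apply (\ref{spread}) to the agents who have arrived. Pairs containing $w^*$ contribute at most $2n$, so $\E\|w-w'\|\ge\Delta/(4n)-4/n$. Therefore $\E p\le2-\Delta/(32n)+C/\sqrt n$. For an absolute constant $C_1$, this gives
\begin{equation}\label{beta}
\E f\le\frac{2\beta}{N},\qquad\mbox{where }\ \beta=\alpha\Bigl(1-\frac{\Delta}{64n}+\frac{C_1}{\sqrt n}\Bigr)\in(0,2].
\end{equation}
Note that $\beta$ depends only on the start. Put $\gamma=\beta/(1+\beta)\le\frac23$ and, for $0\le j\le M$,
\[
g(j)=\prod_{r=1}^j\Bigl(1-\frac\gamma r\Bigr),\qquad h(j)=g(j)-\frac{g(M)}4 .
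\]
Both functions decrease, and $\frac34g\le h\le g\le1$. Taking logarithms shows that $g(j)\ge c(j+1)^{-\gamma}$. As $\gamma\le\frac12+C_1/\sqrt n$, we have $h\ge c/\sqrt n$. The identity $(j+1)g(j+1)-jg(j)=(1-\gamma)g(j)$ shows that $jg(j)$ and $jh(j)$ increase with $j$, and that
\begin{equation}\label{sumg}
\sum_{l<m}g(l)=(1+\beta)mg(m)\le4mh(m).
\end{equation}

We first consider the effect of the arrivals. For $l<m$,
\[
\Pr(m'=l)=\frac2N\Bigl(1-\frac l{N-1}\Bigr)\ge\frac2N\Bigl(1-\frac mN\Bigr).
\]
Also $mg(m)/N\le Mg(M)/N\le g(M)/4$. By (\ref{sumg}) and (\ref{beta}),
\begin{equation}\label{race}
\E h(m')-h(m)\ge\frac{2\beta}N\Bigl(1-\frac mN\Bigr)mg(m)\ge\frac{2\beta}Nmh(m)\ge\E[m'h(m')f].
\end{equation}
Next, set $h_v=h(l)$ if $v=v_{l+1}$ with $l<m$, and $h_v=h(m)$ for the other agents $v$ in the pool. Then $h(m')\le h_w+h_{w'}$, and $\sum_vh_v\le5Nh(m)$ by (\ref{sumg}). Expanding the product shows that, for any weights $\xi_v\ge0$ on the pool,
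\[
\E[h(m')(\xi_w+\xi_{w'})]\le\frac Cn\Bigl(h(m)\sum_v\xi_v+\sum_{l<m}h(l)\xi_{v_{l+1}}\Bigr).
\]
For $\xi_v=d_v$, the bracket is at most $\Delta h(m)+8mh(m)\le9\Delta h(m)$. For $\xi_v=1+z_v$, it is at most $Cnh(m)$, since $Z\le\sqrt n\le Cnh(m)$. In the latter case $p\le6(\xi_w+\xi_{w'})$. Using (\ref{left}), we conclude that
\begin{equation}\label{small}
\E[h(m')(D'-D)]\le Ch(m)\Delta/n,\qquad\E[h(m')f]\le Ch(m)/n .
\end{equation}

Now fix the pair and consider the effect of the sample. For each agent $v$ who is still exposed, let $X_v=v(S)/v(R)$, which has mean $f$. The ratio $\pi=\Pi'/\Pi$ is the product of $1-X_v$ over those who are far. Hence
\begin{equation}\label{pi}
\E[\pi\mid w,w']\ge1-(m'+1)f .
\end{equation}
If $X_v<1$, the definition of damage gives
\[
(1-X_v)(z_v'-z_v)=a_v(S)/v(R)+X_vz_v .
\]
The right side is non-negative and has mean $2fd_v/v(R)$. By (\ref{damage}) and (\ref{left}), this is at most $4f(d_v+2z_v)$. If $v$ is far, then $\pi\le1-X_v$. Otherwise $v(R\setminus S)\ge u(R\setminus S)-\frac12\ge\frac14$, so $\pi\le1\le4(1-X_v)$. In particular, $Z'$ can be infinite only when $\pi=0$, and we then read their product as zero. Summing over the exposed agents gives
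\begin{equation}\label{dz}
\E[\pi(Z'-Z)\mid w,w']\le16f\,\bigl(\min(\Delta,2e_t)+2Z\bigr).
\end{equation}

\step{Step 4: a submartingale.}
Let $L_t=2n\ln n/(t+1)$. Clearly $e_0\le L_0$. If $e_t>L_t$ for some $t\ge1$, then $2t$ draws from the pool have missed its $\lfloor L_t\rfloor$ agents of highest level. For a given $t$ this has probability at most $\exp(-2t(L_t-1)/n)\le3n^{-2}$. So, except with probability $1/n$, we have $e_t\le L_t$ for all $t\le T$.

For a constant $C_2$, define
\[
b_0=\frac12,\qquad b_{t+1}=b_t+\frac{C_2}n\Bigl(1+\frac{\min(\Delta,L_t)}B\Bigr),\qquad\Phi_t=\Pi_t\,h(m_t)\max(0,b_t-H_t),
\]
with $\Phi_t=0$ once we have given up. Suppose that $b_t\le1$, $\Phi_t>0$ and $e_t\le L_t$. Then the state is sound. By (\ref{race}), (\ref{small}) and (\ref{pi}),
\[
\E[\pi h(m')]\ge(1-C/n)h(m)\ge h(m)/2 .
\]
By (\ref{small}), (\ref{dz}) and $\pi\le1$,
\[
\E[\pi h(m')(H'-H)]\le\frac{Ch(m)}n\Bigl(1+\frac{\min(\Delta,L_t)}B\Bigr).
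\]
Moreover,
\[
\Phi_{t+1}\ge\Pi\,\pi h(m')\bigl((b_t-H)+(b_{t+1}-b_t)-(H'-H)\bigr).
\]
Together these give $\E\Phi_{t+1}\ge\Phi_t$, conditionally on the run so far, once $C_2$ is a large enough absolute constant. The same inequality is trivial when $\Phi_t=0$. Having fixed $C_2$, we note that
\[
b_T\le\frac12+C_2\varepsilon+\frac{C_2}B\min(\varepsilon\Delta,4\ln^2n).
\]
We now fix $\varepsilon$ so small that this is at most 1 for large $n$. Then $0\le\Phi_t\le1$, and $\Phi_t$ stopped at the first $t$ with $e_t>L_t$ is a submartingale.

The proofs of (\ref{pi}) and (\ref{dz}) also apply to round 0, where $f\le3/n$ and there is no earlier damage. They give $\E\Pi_0\ge1-3(M+1)/n\ge\frac12$ and $\E[\Pi_0Z_0]/B\le48\Delta/(nB)\le C/\sqrt n$. As $16D_0/\Delta\le\frac14$, we get $\E\Phi_0\ge h(M)/10$. Therefore
\begin{equation}\label{survive}
\Pr(\Phi_T>0)\ge h(M)/10-1/n .
\end{equation}

\step{Step 5: the end of the run.}
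Condition on a run up to round $T$ with $\Phi_T>0$. Agent $w^*$ arrives next, so no $Q_w$ changes again. Thus the final damage satisfies $Z<B$. As in (\ref{left}), $u(Q_w)\ge\frac34$ for all $w$.

Let $N$ be the size of the pool, which arrives in random order after $w^*$. A given agent in it is paired with $w^*$ with probability $1/N$. Two given agents in it are paired with probability $\lfloor\frac{N-1}2\rfloor/\binom N2$. Both are at least $1/(2n)$, so $\E Y\ge\Delta/16$ by (\ref{spread}). The triangle inequality gives $Y\le\Delta$. Hence $Y\ge\Delta/32$ with probability at least $\frac1{32}$. In that case (\ref{total}) is at most
\[
n+\Delta\Bigl(\frac6{2000}+\frac3n-\frac1{256}\Bigr)\le n,
\]
and we never give up. If the run is also accurate, Lemma~\ref{share} shows that the allocation is $\alpha$-proportional. By (\ref{survive}) and Lemma~\ref{acc}, given the start and $T$, we succeed with probability at least
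\[
\frac1{32}\Bigl(\frac{h(M)}{10}-\frac1n\Bigr)-\frac1n\ \ge\ c(M+1)^{-\gamma},
\]
where we have used $h(M)\ge c/\sqrt n$.

\step{Step 6: the exponent.}
The function $x/(1+x)$ is concave, so
\[
\gamma\le\sigma+\frac{\beta-\alpha}{(1+\alpha)^2}\le\sigma\Bigl(1-\frac\Delta{128n}\Bigr)+\frac{C_1}{\sqrt n}.
\]
As $M\le\Delta$, it follows that $(M+1)^{-\gamma}\ge cK^{-\sigma}$, where $K=(M+1)^{1-M/(128n)}$. We always have $K\le M+1\le2n/k$. If $M\le n/\ln n$, then also $K\le2n/\ln n$. Otherwise $\ln(M+1)\ge\frac12\ln n$, and
\[
K\le2M\exp\Bigl(-\frac{M\ln n}{256n}\Bigr)\le\frac{512n}{\ln n}.
\]
In either case $K\le C/q$, which completes the proof.
\myqed

We can now answer the question in the title.

\begin{theorem}\label{main}
There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$, $2\le k\le n$ and $0<\alpha\le1$,
\[
c\Bigl(\frac{k+\ln n}n\Bigr)^{\frac\alpha{1+\alpha}}\le P_\alpha(n,k)\le C\Bigl(\frac{k+\ln n}n\Bigr)^{\frac\alpha{1+\alpha}}.
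\]
\end{theorem}
\mynewproof
Combine Propositions~\ref{upper} and~\ref{lower}. If $k>\varepsilon n$, run the procedure with room $\lfloor\varepsilon n\rfloor$, which changes $q$ by at most a constant factor.
\myqed

\section{Other measures of performance}

\subsection{Egalitarian measure}

The {\em egalitarian value} of an allocation is the least value that any agent receives. Offline, the best guarantee is $1/n$. Walsh observed that his online cut-and-choose and moving knife procedures can be worse than offline by an unbounded factor, even with three agents. In random order, the best guarantee on the expected value falls short of $1/n$ by a logarithmic factor.

\begin{mytheorem}
For $2\le k\le n/4$ and random order, the largest expected egalitarian value that a procedure with room $k$ can guarantee on all profiles is $\Theta(1/(n\ln(n/k)))$.
\end{mytheorem}
\mynewproof
Theorem~\ref{main} with $\alpha=1/\ln(n/k)$ gives every agent $\alpha/n$ with probability bounded away from zero. Conversely, the random profile in Proposition~\ref{upper} does not depend on $\alpha$. At least half its agents are uniform, so the egalitarian value $\mu$ is at most $2/n$. Hence
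\[
\E\mu\le\frac2n\int_0^1\Pr(\mu\ge\alpha/n)\,d\alpha\le\frac Cn\int_0^1q^{\alpha/2}d\alpha\le\frac C{n\ln(1/q)} .
\]
For $k\le n/4$ we have $\ln(1/q)\ge c\ln(n/k)$.
\myqed

\subsection{Number of victims}

Following Ito and Ueda \cite{iu}, we call an agent who receives less than $1/n$ a {\em victim}. Sample-and-share stakes everything on having no victims. We can instead keep their expected number small, even with room 1.

\begin{mytheorem}
Let $V(n,k)$ be the least expected number of victims that a procedure with room $k\ge1$ can guarantee on all profiles in random order. Put $\Lambda=1+\ln(n/k)$. Then
\[
\ln(1/q)-C\le V(n,k)\le\Lambda+C\Lambda^{2/3}.
\]
In particular, $V(n,k)=(1+o(1))\ln(n/k)$ as $n/k\to\infty$.
\end{mytheorem}
\mynewproof
For the lower bound, we may assume $m=\lfloor1/q\rfloor\ge1$. Use Lemma~\ref{picky} with $\delta=1/n$, and let $X$ be the number of uniform victims. Then $|G_r|\ge(U_r-k-X)/n$. Also $\Pr(x_r\in G_r)=\E|G_r|$ and $\E U_r=(n-m)/(r+1)$. The expected number of victims is thus at least
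\[
\E X+\sum_{r=1}^m\E|G_r|-1\ge\Bigl(1-\frac mn\Bigr)\sum_{r=1}^m\frac1{r+1}-\frac{mk}n-1\ge\ln(1/q)-C .
\]

For the upper bound, define levels with $\alpha=1$. Wait for $k$ agents. Then deal with agents one at a time in order of arrival, admitting a new agent after each departure. Put $\kappa=\frac12\Lambda^{-1/3}$ and $\rho_w=\min(1,w(Q_w)/u(Q_w))$. If $\rho_w<\kappa$, turn $w$ away with nothing. Otherwise turn $w$ away with probability $1-\rho_w$. If $w$ is not turned away, set the price $p=(1+1/n)/\rho_w$, and give $w$ a sample of the remaining cake $R$ at the current level with $u(S)=p/n$. If $p/n\ge u(R)$, we instead stop and take no more samples. Thus $u(R)$ stays positive.

In an accurate run, an agent who gets a sample values it at no less than $(\rho_w-2n^{-3})p/n\ge1/n$. By Lemma~\ref{acc}, inaccurate runs add at most one victim in expectation. It remains to count those turned away and those left when we stop.

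Fix the order. For each agent $v$, the ratio $v(R)/u(R)$ is a martingale of mean 1 by (\ref{sample}). Count the price as zero for an agent who is turned away, and for the steps after we have stopped. Given the past, each price then has mean at most $1+1/n$. So each step removes cake of expected value at most $(1+1/n)/n$ to $v$. Now average over the order. After $j$ arrivals, the agent in a given later position is exposed only if their level exceeds all those in positions $2,\dots,j$. This has probability at most $1/j$. Consequently
\[
\E\sum_w(1-\rho_w)\le\E\sum_ww(Q_w^c)\le\frac{1+1/n}n\sum_{j=k}^{n}\frac{n-j}j\le\Lambda .
\]
Given the past, agent $w$ is turned away with probability at most $(1-\rho_w)/(1-\kappa)$. So at most $\Lambda/(1-\kappa)\le\Lambda+\Lambda^{2/3}$ agents are turned away in expectation.

Let $\Sigma$ be the sum over all steps of the price minus its conditional mean. Its terms are martingale differences with conditional variance at most $4(1-\rho_w)/\kappa$. Hence $\E|\Sigma|\le2\sqrt{\Lambda/\kappa}\le3\Lambda^{2/3}$. If we stop at step $t$, the first $t$ prices add up to at least $n$, so $\Sigma\ge n-t-1$. The number of agents left is then $n-t+1\le|\Sigma|+2$.
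\myqed

\section{Related work}

The model and the impossibility result that we quantify are due to Walsh \cite{walsh}. Our Proposition~1 is his argument applied to a random order. Fink's procedure \cite{fink} stays proportional as agents arrive by taking cake from all earlier agents. Friedman, Psomas and Vardi \cite{fpv} limit such disruptions for a homogeneous resource. Li, Li and Li \cite{lll} treat a heterogeneous cake, and obtain an $O(\log n)$ approximation to proportionality, at all times, by recalling cake from one agent per arrival. They note that no bounded ratio is possible deterministically without recall, and that randomization trivially gives fairness in expectation. Our guarantees concern the allocation actually made, and we never recall cake. Kash, Procaccia and Shah \cite{kps} study irrevocable allocations of several homogeneous resources to arriving agents.

Ito and Ueda \cite{iu} also give out fair shares before most agents have been consulted. They serve up to $\epsilon n/127$ agents early at the cost of $\epsilon n$ victims. Their procedure chooses whom to consult and aims to use few queries, so its bounds are not directly comparable with ours. Much other work on online fair division has the goods arrive rather than the agents \cite{survey}. In that setting, Chen and Long \cite{cl} and Cohen, Teh and Wooldridge \cite{ctw} study how fair the realized outcome of a randomized algorithm can be. We know of no earlier bounds of this kind for arriving agents who share a cake.

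Several of our ingredients are classical. Robertson and Webb \cite{rw} assemble nearly exact portions from small crumbs. Random choices among portions that all agents value alike, or nearly so, appear in truthful mechanisms \cite{mt,clpp,bm}. That disagreement lets every agent exceed a proportional share was proved by Dubins and Spanier \cite{ds} and made constructive by Woodall \cite{woodall}. Counting records in a random order is familiar from the secretary problem \cite{ferguson}. What is particular to our setting is that the size of the crumbs must be chosen before the valuations are known.

\section{Conclusions}

With room for $k\ge2$ agents and random arrivals, we have determined the best chance of a proportional division up to a constant factor, and likewise for every weaker share. The hard profiles are very simple, since each agent values a single interval uniformly. The matching procedure handles all non-atomic valuations.

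Several questions remain. Sample-and-share needs two agents present in order to profit from their disagreement, and we do not know whether Theorem~\ref{main} holds with room 1. We also do not know the best probability when pieces must be connected, or when valuations can only be learnt through finitely many cut and evaluation queries. Finally, Walsh's impossibility result also covers envy freeness and equitability. As all the cake is allocated, Proposition~\ref{upper} bounds the chance of an envy free outcome by $C\sqrt q$. Can this be attained?

\end{document}
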